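# Latent backfitting with an unknown volatility function: global identification and global convergence in Merton's model

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Merton's model the share price of a firm is a constant-maturity call on its unobserved assets. The map from assets to shares depends on the asset volatility, which is itself unknown. Estimation methods for such models take the volatility to be parametric and usually assume that an updating map has a unique fixed point or is a contraction. We allow the volatility to be any nondecreasing, locally Lipschitz function of the asset value, and prove that the share price process and the face value of the debt determine it, together with the latent path. This holds at every maturity and every leverage. The face value cannot be dispensed with: each smaller face value is compatible with exactly one observationally equivalent model. We reduce the recovery of the volatility function to a scalar search and a monotone backfitting iteration that converges from every starting value, and we deduce a consistent nonparametric estimator. The proofs rest on a single-crossing property of call prices across maturities.

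**Keywords:** latent variables, implied states, nonparametric identification, iterative procedures, structural credit risk models

## 1 Introduction

Patilea and Renault (1997, PR hereafter) study models in which the observation is a one-to-one function $Y_t=g(X_t,\theta^0)$ of a latent state, and the function depends on the law of that state. Extending Renault and Touzi (1996), they invert $g$ at a trial parameter, estimate the latent model from the implied states, and repeat. Their theory needs the truth to be the only fixed point of this update, and needs the update to be a contraction. Both properties are assumed. For their option pricing example they can only report that the first appears to hold. They also point to infinite-dimensional parameters as a promising use of the method.

These assumptions leave a basic question open. When the state is latent and the pricing function depends on its law, does a single price series determine the model, or does the parametric specification do the work?

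In this paper we answer this question for the best known model of this kind, that of Merton (1974). With constant percentage volatility $\nu$, the share price is

$$Y_t=X_t\,\Phi(d_t)-K\,\Phi(d_t-\nu\sqrt\tau),\qquad d_t=\frac{\log(X_t/K)}{\nu\sqrt\tau}+\frac{\nu\sqrt\tau}{2}. \tag{1.1}$$

Here $X_t$ is the asset value, $K$ the face value of the debt and $\tau$ a fixed horizon. The KMV procedure used by Vassalou and Xing (2004) inverts (1.1) at a trial $\nu$ and replaces $\nu$ by the volatility of the implied assets. It is an instance of the PR iteration.

We replace the diffusion coefficient $\nu x$ by an unknown nondecreasing function $\sigma(x)$. The pricing function then has no closed form, and its value at one point depends on the whole of $\sigma$. Our main result, Proposition 2.1, is that $\sigma$ is nevertheless globally identified. Equivalently, the unique fixed point property of PR holds on an infinite-dimensional parameter set. We also give an iteration whose global convergence is proved from the structure of the model, with no contraction hypothesis.

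Later work on the PR method, under the name of latent backfitting (Pastorello, Patilea and Renault (2003)), and its efficient variants (Fan, Pastorello and Renault (2015), Frazier and Renault (2017)) take identification as a hypothesis. Duan (1994) estimates the lognormal model by maximum likelihood, and Su (2021) fits a constant elasticity model. Carr and Zhu (2015) announce a structural model with nonparametric asset volatility, but they also use prices of calls written on the equity. Ekström and Hobson (2011) recover a volatility function from a continuum of strikes on an observed underlying. We know of no earlier nonparametric identification result for Merton's model from the share price and the face value alone.

After a change of variable, our problem is to recover the drift of a parabolic equation from its solution at one final time. We borrow two ideas from that literature. The lattice argument of Proposition 4.2 is a nonlinear version of the splitting into positive and negative parts used by Isakov (1991). Reading an update off the equation at the final time underlies the monotone iterations of Zhang, Zhang and Zhou (2022) and Cen, Zhang and Zhang (2025). In those problems the initial condition is known. Here it depends on the unknown coefficient and has a kink at an unknown point. The comparison principle of section 3 overcomes this difficulty.

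Section 2 sets out the model and the identification results. Section 3 states the comparison principle. Section 4 uses it to prove identification and to analyze the iteration. Section 5 treats estimation, and section 6 contains examples. The longer proofs are in the appendix.

## 2 The framework and the identification problem

All values, including the face value $K>0$, are expressed in units of the money market account. The horizon $\tau>0$ is known. Let $\mathcal S$ be the set of positive, nondecreasing, locally Lipschitz functions on $(0,\infty)$.

For $\sigma\in\mathcal S$, the asset value follows $dX_t=\sigma(X_t)\,dW_t$ under the pricing measure, and is absorbed at zero if it gets there. Equity is assets minus the market value of the debt:

$$g(x;\sigma,K)=x-E_x[\min(X_\tau,K)]. \tag{2.1}$$

This equals $E_x[(X_\tau-K)^+]$ whenever $X$ is a true martingale. By Lemma 3.1 below, $g$ is an increasing, convex, $C^2$ bijection of $(0,\infty)$, with $g'>0$ and $g'(\infty)=1$.

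**Assumption 2.1** *We observe $Y_t=g(X_t;\sigma^0,K^0)$, where $\sigma^0\in\mathcal S$. Under the measure generating the data, $dX_t=\mu_t\,dt+\sigma^0(X_t)\,dW_t$, and the drift $\mu_t$ is unrestricted.*

The monotonicity restriction concerns the absolute volatility. The percentage volatility $\sigma(x)/x$ may rise or fall.

By Itô's formula, the diffusion coefficient of the share price is the function $\eta(\cdot\,;\sigma,K)\in\mathcal S$ defined by

$$\eta\big(g(x;\sigma,K);\sigma,K\big)=\sigma(x)\,g'(x;\sigma,K). \tag{2.2}$$

Write $\eta^0=\eta(\cdot\,;\sigma^0,K^0)$. Quadratic variation reveals $\eta^0$ at every level that $Y$ visits. If $Y$ is a stationary scalar diffusion on $(0,\infty)$, the law of two consecutive observations at any fixed frequency also determines it (Hansen and Scheinkman (1995)). We therefore treat $\eta^0$ as known until section 5. Since the drift is free, two pairs $(\sigma,K)$ with the same $\eta$ are observationally equivalent.

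The implied states $g^{-1}(Y_t;\sigma,K^0)$ of a trial function $\sigma$ have diffusion coefficient

$$\overline\sigma(x)=\frac{\eta^0(g(x;\sigma,K^0))}{g'(x;\sigma,K^0)}. \tag{2.3}$$

The map $\sigma\mapsto\overline\sigma$ is the population update of PR when the latent model is nonparametric.

**Proposition 2.1** *Let $\tau,K>0$ and $\sigma_1,\sigma_2\in\mathcal S$. If $\eta(\cdot\,;\sigma_1,K)=\eta(\cdot\,;\sigma_2,K)$, then $\sigma_1=\sigma_2$. In particular, $\sigma^0$ is the only fixed point of (2.3) in $\mathcal S$.*

**Proof** See section 4.

Thus $\eta^0$ and $K^0$ determine the pricing function. With the observed prices, they determine the latent path, the value of the debt and the risk-neutral default probabilities. The next result shows that $K^0$ is needed.

**Proposition 2.2** *For every $K\in(0,K^0]$ there is exactly one $\sigma_K\in\mathcal S$ with $\eta(\cdot\,;\sigma_K,K)=\eta^0$. At each share price $y$, the implied asset value $g^{-1}(y;\sigma_K,K)$ is nondecreasing in $K$.*

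**Proof** See appendix.

## 3 A comparison principle for call prices

Two models with the same $\eta$ disagree about $X$. By (2.2), they agree about the coordinate $z=\int dx/\sigma=\int dy/\eta$, in which the volatility is one. We compare models in that coordinate.

Let $I=(l,r)$, with $-\infty\le l<r\le\infty$. A *scale* on $I$ is a positive, nondecreasing, locally Lipschitz function $s$ with $\int^r s=\infty$. Let $x$ be a primitive of $s$, and put

$$a=s'/s\ge0,\qquad Lu=\tfrac12(u''-au')=\tfrac12\,s\,(u'/s)'.$$

Let $Z$ be the diffusion generated by $L$, killed if it reaches $l$. Then $x(Z)$ is driftless, with coefficient $\sigma(x(z))=s(z)$. Let $q_t(z,w)$ be the symmetric transition density of $Z$ with respect to $2\,dw/s(w)$. For $k\in I$ define

$$C_t(z;s,k)=(x(z)-x(k))^+ +\int_0^t q_u(z,k)\,du. \tag{3.1}$$

Every $\sigma\in\mathcal S$ gives a scale, and Tanaka's formula shows that $g(x(z);\sigma,x(k))=C_\tau(z;s,k)$. So $k$ locates the strike, and $q_t(z,k)$ is the derivative of the price with respect to maturity.

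**Lemma 3.1** *i) As a function of $x$, $C_\tau$ is $C^2$. Moreover $LC_\tau=q_\tau(\cdot,k)>0$, $C_\tau(l+)=0$, and $C_\tau'/s\to1$ at $r$.*

*ii) There is a constant $c$, depending only on $\tau$, such that $q_\tau(z,k)\le c\sqrt{s(z)s(k)}$ for all $z$, and*

$$q_\tau(z,k)\le c\,s(z)\,e^{-(z-k)}\qquad\text{for } z\ge k.$$

*iii) If scales $s_n$ on $I$ converge locally uniformly to a scale $s$, and $k_n\to k\in I$, then the corresponding $q_\tau$ and $C_\tau$ converge at every $z$.*

**Proof** See appendix.

Write $s_1\preceq s_2$ if $s_2/s_1$ is nonincreasing and tends to one at $r$.

**Proposition 3.2** *Let $s_1\preceq s_2$ be scales on $I$, with densities $q^1$ and $q^2$, and let $z\in I$.*

*i) For all $k$ and $t>0$, we have $q^2_t(z,k)\ge q^1_t(z,k)$ and $C_t(z;s_2,k)\ge C_t(z;s_1,k)$. If the two prices are equal at $t=\tau$, then $q^2_\tau(z,k)=q^1_\tau(z,k)$.*

*ii) If $k_1\le k_2$, then*

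$$C_\tau(z;s_2,k_2)\ge C_\tau(z;s_1,k_1)\ \Longrightarrow\ q^2_\tau(z,k_2)\ge q^1_\tau(z,k_1).$$

**Proof** See appendix.

In part ii), the larger scale raises the price and the higher strike lowers it. Once the first effect dominates at some maturity, it dominates at all longer ones. Two facts drive this. When $\sigma$ is nondecreasing, the at-the-money delta is nondecreasing in maturity (Lemma A.2). Also, first passage times have log-concave distribution functions (Lemma A.3).

## 4 Iterative recovery of the latent model

Fix $\eta\in\mathcal S$. Let $I$ be the range of $z(y)=\int_1^y du/\eta(u)$, and let $y(z)$ be the inverse function. Then $y'=\eta(y)$ is a scale. Put $\gamma=y''/y'$ and, identifying functions that agree almost everywhere,

$$\mathcal A=\Big\{a:\ 0\le a\le\gamma,\ \int^r(\gamma-a)<\infty\Big\},\qquad s_a(z)=y'(z)\exp\int_z^r(\gamma-a).$$

The function $s_a$ is a scale with $s_a'/s_a=a$. Its generator $L_a$ satisfies

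$$L_ay=\tfrac12\,y'\,(\gamma-a). \tag{4.1}$$

Note that $a_2\le a_1$ implies $s_{a_1}\preceq s_{a_2}$.

Denote by $C(a,k)$ and $q(a,k)$ the functions $C_\tau(\cdot\,;s_a,k)$ and $q_\tau(\cdot,k)$ computed with the scale $s_a$. We say that $(a,k)\in\mathcal A\times I$ *fits* if $C(a,k)=y$. Its *face value* is $K(a,k)=\int_l^k s_a$.

**Lemma 4.1** *i) If $q(a,k)\ge L_ay$ a.e., then $C(a,k)\le y$. The pair $(a,k)$ fits if and only if $q(a,k)=L_ay$ a.e.*

*ii) The formulas $x(z)=\int_l^z s_a$, $\sigma(x(z))=s_a(z)$ and $K=x(k)$ define a bijection from the fitting pairs with finite face value onto the pairs $(\sigma,K)\in\mathcal S\times(0,\infty)$ with $\eta(\cdot\,;\sigma,K)=\eta$.*

**Proof** i) Let $D=C(a,k)-y$. By Lemma 3.1 i),

$$(D'/s_a)'=2\,(q(a,k)-L_ay)/s_a,\qquad (D'/s_a)(r-)=0,\qquad D(l+)=0.$$

If the right side of the first identity is nonnegative, then $D'\le0$, and so $D\le0$. That side vanishes identically if and only if $D$ does.

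ii) A fitting pair gives $g(x(z))=y(z)$, and differentiating yields (2.2). Conversely, given $(\sigma,K)$, put $x(z)=g^{-1}(y(z))$ and $k=x^{-1}(K)$. By (2.2), $s=x'$ equals $\sigma(x)$, so it is a scale with $C_\tau(\cdot\,;s,k)=y$. Lemma 3.1 i) gives $a=s'/s\le\gamma$ and $y'/s\to1$ at $r$. Hence $a\in\mathcal A$ and $s=s_a$. ∎

The models that fit the data are totally ordered.

**Proposition 4.2** *If $(a_1,k_1)$ and $(a_2,k_2)$ fit and $k_1\le k_2$, then $a_2\le a_1$.*

**Proof** Let $a=\min(a_1,a_2)$, which belongs to $\mathcal A$. By Proposition 3.2 i),

$$C(a,k_2)\ge C(a_2,k_2)=y,\qquad q(a,k_2)\ge q(a_2,k_2).$$

Since $y$ also equals $C(a_1,k_1)$, Proposition 3.2 ii) gives $q(a,k_2)\ge q(a_1,k_1)$. By Lemma 4.1 i) and (4.1),

$$q(a,k_2)\ge\max(L_{a_1}y,\,L_{a_2}y)=L_ay.$$

Lemma 4.1 i) now gives $C(a,k_2)\le y$, so $C(a,k_2)=C(a_2,k_2)$. The equality case of Proposition 3.2 i) yields

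$$L_{a_2}y=q(a_2,k_2)=q(a,k_2)\ge L_{a_1}y.$$

By (4.1), this says $a_2\le a_1$. ∎

**Proof of Proposition 2.1** Let $(a_i,k_i)$ be the fitting pair of $(\sigma_i,K)$, labelled so that $k_1\le k_2$. Proposition 4.2 gives $s_{a_1}\le s_{a_2}$. The face values are equal, which forces $k_1=k_2$. Exchanging the labels then gives $a_1=a_2$. ∎

We turn to computation. The scalar $k$ has a direct meaning: $y(k)$ is the share price at which assets equal debt. For each $k$ define

$$\mathcal B_k\,a=\Big(\gamma-\frac{2\,q(a,k)}{y'}\Big)^+,\qquad a\in\mathcal A. \tag{4.2}$$

This is a backfitting step. The current $a$ defines implied states and their volatility $s_a$. One linear pricing equation is solved under that volatility. New implied states are then obtained from (4.1), using the model's derivative with respect to maturity. The starting value $a=\gamma$ treats the share price itself as the asset value.

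Now take $\eta=\eta^0$, and let $(a^0,k^0)$ be the fitting pair of $(\sigma^0,K^0)$.

**Proposition 4.3** *i) For every $k\in I$, $\mathcal B_k$ maps $\mathcal A$ into itself and preserves order, and $\mathcal B_k^n\gamma$ decreases to a fixed point $a_k\in\mathcal A$.*

*ii) We have $k\le k^0$ if and only if $(a_k,k)$ fits and $K(a_k,k)\le K^0$. Moreover $a_{k^0}=a^0$.*

*iii) If $k\le k^0$, then $\mathcal B_k^n a\to a_k$ a.e. for every starting value $a\in\mathcal A$, and the corresponding scales converge locally uniformly.*

**Proof** See appendix.

By ii), $k^0$ can be located by bisection. The unknown function is therefore recovered by a scalar search around a monotone iteration.

## 5 A consistent estimator

Like PR, we use a compact parameter set for estimation. For constants $0<c_1\le c_2$, let

$$\Theta=\{\sigma\in\mathcal S:\ \sigma(0+)=0,\ c_1\le\sigma'\le c_2\},$$

with the topology of locally uniform convergence.

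**Assumption 5.1** *The face value $K^0$ is known and $\sigma^0\in\Theta$. From a sample of size $T$ we have positive estimators $\hat\eta_T(y)$ that converge in probability to $\eta^0(y)$ for each $y>0$.*

The last condition concerns a directly observed scalar diffusion. See Bandi and Phillips (2003) for kernel estimators in the recurrent case.

Let $\Pi_j\hat\eta_T\in\mathcal S$ be the piecewise linear interpolant of the running maxima of $\hat\eta_T$ on the grid $\{i2^{-j}:1\le i\le4^j\}$. It is taken to be zero at zero and constant beyond $2^j$. For this function, as for $\eta^0$, the interval $I$ is $\mathbb R$.

Given any $\eta\in\mathcal S$ with $I=\mathbb R$, define $\sigma_n[\eta,k]\in\Theta$ as follows. Truncate the values of $\mathcal B_k^n\gamma$ to $[c_1,c_2]$. Let $s$ be the scale with this logarithmic derivative and with $\int_{-\infty}^k s=K^0$. Set $\sigma_n[\eta,k](\int_{-\infty}^z s)=s(z)$.

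Let $y_1,y_2,\dots$ enumerate the positive dyadic rationals, and put

$$d(\eta,\tilde\eta)=\sum_i2^{-i}\min\{1,|\eta(y_i)-\tilde\eta(y_i)|\}.$$

For an integer $N=N(T)$, let $\hat\sigma_T$ minimize $d(\eta(\cdot\,;\sigma,K^0),\hat\eta_T)$ over the finite set

$$\big\{\sigma_n[\Pi_j\hat\eta_T,\ i/N]:\ 1\le n,j\le N,\ |i|\le N^2\big\}.$$

**Proposition 5.1** *Under Assumptions 2.1 and 5.1, let $N(T)\to\infty$ at any rate. Then $\hat\sigma_T\to\sigma^0$ and $g^{-1}(\cdot\,;\hat\sigma_T,K^0)\to g^{-1}(\cdot\,;\sigma^0,K^0)$, locally uniformly, in probability.*

**Proof** See appendix.

## 6 Examples

**Example 1** (*The lognormal model*) Let $\sigma^0(x)=\nu x$. By Proposition 2.1, no other function in $\mathcal S$ generates the same share price volatility with the same debt.

From (1.1), $\eta^0(y)/y\to\nu$ and $\eta^0(y)-\nu y\to\nu K^0$ as $y\to\infty$. Within the lognormal family, share prices therefore identify the debt as well as the volatility. Proposition 2.2 shows that this second conclusion comes from the functional form. Within $\mathcal S$, the same share prices are compatible with an arbitrarily small debt. ♢

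**Example 2** (*Constant elasticity*) The functions $\sigma(x)=\nu(x+x_0)^\beta$, with $\nu>0$, $\beta\ge0$ and $x_0\ge0$, all belong to $\mathcal S$. They include cases where the assets reach zero and cases where $X$ is a strict local martingale. For each of them, Proposition 4.3 recovers $\sigma^0$ from $\eta^0$ and $K^0$ without using its parametric form. ♢

The results have limits. Identification uses $\eta^0$ on the whole half-line, and we do not know whether the monotonicity of $\sigma$ can be dropped. We prove that (2.3) has a unique fixed point, but the convergence result is for (4.2). We obtain no rate of convergence for the iteration or for the estimator.

## References

[1] **Bandi, F. and P.C.B. Phillips (2003)**, "Fully Nonparametric Estimation of Scalar Diffusion Models", *Econometrica*, 71, 241-283.

[2] **Barlow, R., A. Marshall and F. Proschan (1963)**, "Properties of Probability Distributions with Monotone Hazard Rate", *Annals of Mathematical Statistics*, 34, 375-389.

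[3] **Borodin, A. and P. Salminen (2002)**, *Handbook of Brownian Motion: Facts and Formulae*, 2nd ed., Birkhäuser.

[4] **Carr, P. and L. Zhu (2015)**, "Variable Volatility and Financial Failure", American Mathematical Society meeting abstract 1108-60-286.

[5] **Cen, D., W. Zhang and Z. Zhang (2025)**, "An Efficient Iteration Method to Reconstruct the Drift Term from the Final Measurement", arXiv:2510.10940.

[6] **Duan, J.-C. (1994)**, "Maximum Likelihood Estimation Using Price Data of the Derivative Contract", *Mathematical Finance*, 4, 155-167.

[7] **Ekström, E. and D. Hobson (2011)**, "Recovering a Time-Homogeneous Stock Price Process from Perpetual Option Prices", *Annals of Applied Probability*, 21, 1102-1135.

[8] **Fan, Y., S. Pastorello and E. Renault (2015)**, "Maximization by Parts in Extremum Estimation", *Econometrics Journal*, 18, 147-171.

[9] **Frazier, D. and E. Renault (2017)**, "Efficient Two-Step Estimation via Targeting", *Journal of Econometrics*, 201, 212-227.

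[10] **Hansen, L.P. and J. Scheinkman (1995)**, "Back to the Future: Generating Moment Implications for Continuous-Time Markov Processes", *Econometrica*, 63, 767-804.

[11] **Isakov, V. (1991)**, "Inverse Parabolic Problems with the Final Overdetermination", *Communications on Pure and Applied Mathematics*, 44, 185-209.

[12] **Itô, K. and H.P. McKean (1965)**, *Diffusion Processes and their Sample Paths*, Springer.

[13] **Merton, R. (1974)**, "On the Pricing of Corporate Debt: The Risk Structure of Interest Rates", *Journal of Finance*, 29, 449-470.

[14] **Pastorello, S., V. Patilea and E. Renault (2003)**, "Iterative and Recursive Estimation in Structural Nonadaptive Models" (with discussion), *Journal of Business and Economic Statistics*, 21, 449-509.

[15] **Patilea, V. and E. Renault (1997)**, "Continuously Updated Extremum Estimators", working paper.

[16] **Renault, E. and N. Touzi (1996)**, "Option Hedging and Implied Volatilities in a Stochastic Volatility Model", *Mathematical Finance*, 6, 279-302.

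[17] **Su, W. (2021)**, "Distance to Default Based on the CEV-KMV Model", arXiv:2107.10226.

[18] **Vassalou, M. and Y. Xing (2004)**, "Default Risk in Equity Returns", *Journal of Finance*, 59, 831-868.

[19] **Yamazato, M. (1990)**, "Hitting Time Distributions of Single Points for 1-Dimensional Generalized Diffusion Processes", *Nagoya Mathematical Journal*, 119, 143-172.

[20] **Zhang, Z., Z. Zhang and Z. Zhou (2022)**, "Identification of Potential in Diffusion Equations from Terminal Observation: Analysis and Discrete Approximation", arXiv:2201.01563.

## Appendix

We use the following standard facts about scalar diffusions (Itô and McKean (1965), ch. 4; Borodin and Salminen (2002), ch. II).

The density $q_t(z,w)$ is positive and jointly continuous. It is the kernel of a self-adjoint contraction semigroup, so $q_t(z,z)$ is nonincreasing in $t$. Let $T_w$ be the hitting time of $w$. Started from $z\ne w$, its distribution function is continuous, and positive for $t>0$.

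For $\lambda>0$, the equation $Lu=\lambda u$ has a positive increasing solution $\psi$ and a positive decreasing solution $\phi$ such that

$$h(z,w):=E_z[e^{-\lambda T_w}]=\begin{cases}\psi(z)/\psi(w),&z\le w,\\ \phi(z)/\phi(w),&z\ge w.\end{cases}$$

Put $p=\psi'/\psi$ and $m=-\phi'/\phi$. The Green function $G(z,w)=\int_0^\infty e^{-\lambda t}q_t(z,w)\,dt$ is symmetric, and

$$G(z,w)=h(z,w)\,G(w,w),\qquad G(w,w)=\frac{s(w)}{p(w)+m(w)}. \tag{A.1}$$

The drift of $Z$ is nonpositive, so comparison with Brownian motion gives $p\ge\kappa:=\sqrt{2\lambda}$. This implies $\psi(l+)=0$ if $l=-\infty$. If $l$ is finite, the same conclusion follows from

$$h(z,w)\le P_z(T_w<\infty)=\frac{x(z)-x(l+)}{x(w)-x(l+)},\qquad z<w.$$

In that case $p\ge1/(z-l)$, because $\psi''=a\psi'+2\lambda\psi\ge0$. Also, $\psi$ is increasing and convex in $x$, so it is unbounded near $r$. Up to constant factors, $\psi$ is thus the only solution vanishing at $l$, and $\phi$ is the only solution bounded near $r$.

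We call a function of $\lambda>0$ *CM* (completely monotone) if it is the Laplace transform of a nonnegative measure on $[0,\infty)$. This class is closed under sums, products, mixtures and finite pointwise limits. A scale is *simple* if $I=\mathbb R$ and $a$ is bounded with compact support.

**Lemma A.1** *Let scales $s_n$ on $I_n$ converge, locally uniformly on $I$, to a scale $s$ on $I$. Suppose that either (a) $I_n=I$, or (b) $I_n=\mathbb R$ and, when $l$ is finite, $a_n\ge n$ on $[l-1,l]$. Then, for each $\lambda$, the functions $p_n,m_n,h_n,G_n$ converge locally uniformly to $p,m,h,G$.*

**Proof** Write $L_nu=\lambda u$ as the system $u'=s_nv$, $v'=2\lambda u/s_n$. Normalize $\psi_n$ and $\phi_n$ so that $(u,v)$ has length one at a fixed point of $I$. Every subsequence has a further subsequence along which they converge, with their derivatives, to nonzero nonnegative solutions of $Lu=\lambda u$. Such solutions are positive. The limit of $\phi_n$ is nonincreasing, so it is a multiple of $\phi$.

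It remains to show that the limit $u$ of $\psi_n$ vanishes at $l$. If $l=-\infty$, this follows from $u'/u\ge\kappa$. If $l$ is finite, it suffices to show $u'/u\ge1/(z-l)$, which is immediate in case (a). In case (b),

$$(1/p_n)'=1-a_n/p_n-2\lambda/p_n^2\le1-a_n/p_n .$$

Integrating from $l-1$ gives $1/p_n(z)\le e^{-n}/\kappa+1/n+(z-l)$, as required. ∎

**Proof of Lemma 3.1** i) We have

$$\lambda\int_0^\infty e^{-\lambda t}C_t(z;s,k)\,dt=(x(z)-x(k))^++G(z,k). \tag{A.2}$$

As functions of $x$, the two terms on the right have opposite kinks at $x(k)$. Their sum has second derivative $2\lambda G/s^2$. Integrate against a test function and invert the transform. This gives $\partial_x^2C_t=2q_t/s^2$ in the sense of distributions, for every $t>0$ by continuity. The right side is continuous, so $C_t$ is $C^2$ in $x$ and $LC_t=q_t$.

The time value $\int_0^\tau q_u(z,k)\,du$ is at most $e^{\lambda\tau}G(z,k)$. It is therefore bounded and tends to zero at $l$. On $(k,r)$ it is a bounded convex function of $x$, and $x\to\infty$, so its slope tends to zero.

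ii) Let $c_0,c'$ denote constants depending only on $\tau$. Take $\lambda=2$, so that $\kappa=2$. Since $q_t(z,z)$ is nonincreasing and $G(z,z)\le s(z)/2$, we have $q_{\tau/2}(z,z)\le c_0s(z)$. For $t\ge\tau$,

$$q_t(z,k)=\big\langle e^{(t-\tau/2)L}q_{\tau/4}(z,\cdot),\,q_{\tau/4}(k,\cdot)\big\rangle,\qquad\|q_{\tau/4}(z,\cdot)\|^2=q_{\tau/2}(z,z).$$

The spectral theorem then gives

$$q_t(z,k)+|\partial_tq_t(z,k)|\le c'\sqrt{s(z)s(k)},\qquad t\ge\tau. \tag{A.3}$$

For $z\ge k$, put $v(t)=q_t(z,k)/s(z)$. Both $v$ and $|v'|$ are at most $c'$ on $[\tau,\infty)$. So $v\ge v(\tau)/2$ on the interval starting at $\tau$ of length $v(\tau)/(2c')\le1/2$. Hence

$$\frac{v(\tau)^2}{4c'}\le e^{2\tau+1}\frac{G(k,z)}{s(z)}\le\tfrac12\,e^{2\tau+1}e^{-2(z-k)},$$

by (A.1) and $p\ge2$.

iii) By Lemma A.1 and the continuity theorem for Laplace transforms, $\int_0^tq_u\,du$ converges for every $t$. The uniform Lipschitz bound (A.3) then gives convergence of $q_\tau$. ∎

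Define

$$A(w)=\frac{p(w)}{p(w)+m(w)}\in(0,1).$$

By (A.1) and (A.2), $A(w)/\lambda$ is the Laplace transform of the at-the-money delta $C_t'(w;s,w)/s(w)$.

**Lemma A.2** *For every scale and every $w$, $A(w)$ is CM.*

**Proof** Let compact intervals $J_n$ increase to $I$. Replace $a$ by

$$a_n=a\,\mathbb 1_{J_n}+n\,\mathbb 1_{[l-1,l]}, \tag{A.4}$$

omitting the last term if $l=-\infty$. By Lemma A.1 it suffices to treat simple scales. We may take $w=0$ and $\psi(0)=\phi(0)=1$.

We reflect $\psi$ about the origin. For $u\ge0$ put

$$\omega(u)=\phi'(u)\psi(-u)+\phi(u)\psi'(-u).$$

Then $\omega(0)=p(0)-m(0)$ and $\omega(\infty)=0$. The differential equations for $\phi$ and $\psi$ give

$$\omega'(u)=a(u)\,\omega(u)-\big(a(u)+a(-u)\big)\phi(u)\psi'(-u).$$

Integrate $(\omega/s)'$ over $(0,\infty)$ and divide by $p(0)=\psi'(0)$:

$$\Gamma:=1-\frac{m(0)}{p(0)}=s(0)\int_0^\infty\frac{a(u)+a(-u)}{s(u)}\,\phi(u)\,\frac{\psi'(-u)}{\psi'(0)}\,du.$$

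Here $\phi(u)=h(u,0)$ is CM. The function $v=\psi'/s$ solves $v''+av'=2\lambda v$ and is a positive multiple of $e^{\kappa z}$ near $-\infty$. So $v(-u)/v(0)$ is the Laplace transform of a passage time of the diffusion with drift $+a/2$, and $\psi'(-u)/\psi'(0)$ is CM.

Since $a\ge0$, it follows that $\Gamma$ is CM, with $0\le\Gamma<1$. Therefore

$$A(0)=\frac1{2-\Gamma}=\frac12\sum_{j\ge0}(\Gamma/2)^j$$

is CM. ∎

The next lemma is closely related to the description of hitting time laws by Yamazato (1990). We include a direct proof.

**Lemma A.3** *For $z<w$, the function $t\mapsto P_z(T_w\le t)$ is log-concave on $(0,\infty)$.*

**Proof** With $\varepsilon=(w-z)/n$,

$$h(z,w)=\exp\Big(-\int_z^wp\Big)=\lim_{n\to\infty}\prod_{j=1}^n\frac1{1+\varepsilon\,p(z+j\varepsilon)}.$$

Consider $L$ on $(l,b]$ with the elastic boundary condition $u(b)+\varepsilon u'(b)=0$. Its Green function at $(b,b)$ is $\varepsilon s(b)/(1+\varepsilon p(b))$, and its diagonal transition density is nonincreasing in time. Each factor above is therefore the transform of a subprobability measure whose distribution function is concave on $[0,\infty)$, hence log-concave.

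Convolution preserves log-concavity of such distribution functions. Indeed, a sum of independent nonnegative variables with log-concave survival functions has a log-concave survival function (Barlow, Marshall and Proschan (1963)). Apply this to the variables $M-\xi_j$, where $\xi_j$ has the $j$th law conditioned on $[0,M]$. The conditioning changes the convolution on $[0,M]$ only by a constant factor, and $M$ is arbitrary.

Finally, the distribution functions converge pointwise as $n\to\infty$, because the limit is continuous. ∎

For a function $F$ vanishing on $(-\infty,0)$ and a locally finite measure $\nu\ge0$ on $[0,\infty)$, write $F*\nu(t)=\int F(t-u)\,\nu(du)$. If $F$ is positive and log-concave on $(0,\infty)$, each ratio $F(t-u)/F(t)$ is nondecreasing in $t$. Consequently

$$(F*\nu)/F\ \text{ is nondecreasing on }(0,\infty). \tag{A.5}$$

**Proof of Proposition 3.2**

*Step 1: changing the scale.* We claim that

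$$G_2(z,k)-G_1(z,k)\ \text{ is CM for all }z,k, \tag{A.6}$$

$$\big(G_2(z,k)-G_1(z,k)\big)\big/h_1(z,k)\ \text{ is CM for }z<k. \tag{A.7}$$

Apply (A.4) to both $a_1$ and $a_2$. Normalize the resulting simple scales by $s_{1,n}(k)=s_1(k)$ and $s_{2,n}=s_{1,n}$ near $+\infty$. They converge to $s_1$ and $s_2$, because $s_2/s_1=\exp\int_z^r(a_1-a_2)$. By Lemma A.1, we may assume that both scales are simple.

Put $f=a_1-a_2\ge0$. For $0\le\varepsilon\le1$, the function $s_1(z)\exp(\varepsilon\int_z^\infty f)$ is a simple scale with $a=a_1-\varepsilon f$. Its Green function $G=G(\cdot,k)$ solves

$$G''-aG'-2\lambda G=-s(k)\,\delta_k.$$

It is differentiable in $\varepsilon$, since $\psi$ and $\phi$ solve linear equations with fixed data outside a compact interval. The derivative $\dot G$ decays at $\pm\infty$ and solves the same equation with right side $-fG'-s(k)(\int_k^\infty f)\,\delta_k$. Hence

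$$\dot G(z,k)=\int f(w)\Big[\frac{G(z,w)\,\partial_wG(w,k)}{s(w)}+\mathbb 1_{\{w>k\}}G(z,k)\Big]dw.$$

Let $w^*$ be the point nearest to $w$ in the closed interval with endpoints $z$ and $k$. Put $\rho(w)=h(w,w^*)h(w^*,w)$, which is CM. By (A.1),

$$G(z,w)\,G(w,k)=G(w,w)\,G(z,k)\,\rho(w).$$

Also, $\partial_wG(w,k)/G(w,k)$ equals $p(w)$ for $w<k$ and $-m(w)$ for $w>k$. Substituting,

$$\dot G(z,k)=\int f(w)\,G(z,k)\Big[A(w)\rho(w)+\mathbb 1_{\{w>\max(z,k)\}}\big(1-\rho(w)\big)\Big]dw. \tag{A.8}$$

The product $G(z,k)A(w)\rho(w)$ is CM by Lemma A.2. For $w>\max(z,k)$,

$$G(z,k)(1-\rho(w))=G(z,k)-h(z,w)G(w,k).$$

This is the Green function of $Z$ killed at $w$, so it is CM too. Integrating (A.8) over $\varepsilon$ proves (A.6).

For (A.7), pass through the intermediate scale $\tilde s=s_1\exp\int_z^\infty f\,\mathbb 1_{(k,\infty)}$, which satisfies $s_1\preceq\tilde s\preceq s_2$. On $(-\infty,k]$ it has the same drift as $s_1$, so $\tilde G(z,k)=h_1(z,k)\tilde G(k,k)$.

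From $\tilde s$ to $s_2$, the perturbation is supported in $(-\infty,k]$. By (A.8), $\log(G_2(z,k)/\tilde G(z,k))$ is then CM. Expanding the exponential shows that $G_2(z,k)/\tilde G(z,k)-1$ is CM. Now

$$\frac{G_2(z,k)-G_1(z,k)}{h_1(z,k)}=\big[\tilde G(k,k)-G_1(k,k)\big]+\tilde G(k,k)\Big[\frac{G_2(z,k)}{\tilde G(z,k)}-1\Big],$$

and the first bracket is CM by (A.6). This proves (A.7).

*Step 2: proof of i).* By (A.6) and continuity, $q_t^2\ge q_t^1$ for all $t>0$. The intrinsic values in (3.1) are ordered because $s_2\ge s_1$. So the prices are ordered, and equality at $\tau$ forces $q^2_t=q^1_t$ on $(0,\tau]$.

*Step 3: changing the strike.* In this step all quantities refer to $s_1$. For $t\ge0$, put $F_w(t)=P_z(T_w\le t)$ if $w>z$, and $F_w(t)=1$ if $w\le z$. Each $F_w$ is positive, nondecreasing and log-concave on $(0,\infty)$. Let $F=F_{k_2}$.

By (A.1), the derivative of (A.2) with respect to $k$, at $k=w$, is $-s_1(w)$ times

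$$h(z,w)-h(z,w)A(w)\quad\text{if }w>z,\qquad 1-h(z,w)A(w)\quad\text{if }w<z.$$

By Lemma A.2, $A(w)$ is the transform of a measure $\alpha_w\ge0$ of mass at most one. Integrating over $w$ and inverting the transform gives

$$C_t(z;s_1,k_1)-C_t(z;s_1,k_2)=\int_{k_1}^{k_2}U_w(t)\,s_1(w)\,dw,$$

$$U_w(t)=F_w(t)-\int P_z(T_w\le t-u)\,\alpha_w(du).$$

The identity holds for every $t>0$, since both sides are continuous.

The ratio $U_w/F_w$ is nonnegative and nonincreasing. This is clear for $w<z$, and follows from (A.5) for $w>z$. For $w\le k_2$, the strong Markov property gives $F=F_w*\nu_w$ for some measure $\nu_w\ge0$, so $F_w/F$ is nonincreasing by (A.5). Hence $U_w/F$ is nonincreasing, and

$$\big(C_t(z;s_1,k_1)-C_t(z;s_1,k_2)\big)\big/F(t)\ \text{ is nonincreasing in }t. \tag{A.9}$$

*Step 4: proof of ii).* We also have that

$$\big(C_t(z;s_2,k_2)-C_t(z;s_1,k_2)\big)\big/F(t)\ \text{ is nondecreasing in }t. \tag{A.10}$$

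If $z\ge k_2$, then $F=1$ and this follows from i). If $z<k_2$, the numerator has the form $F*\nu$ by (A.2) and (A.7), and (A.5) applies.

Put $D(t)=C_t(z;s_2,k_2)-C_t(z;s_1,k_1)$. By (A.9) and (A.10), $D/F$ is nondecreasing. If $D(\tau)\ge0$, then for $t>\tau$,

$$D(t)\ge D(\tau)F(t)/F(\tau)\ge D(\tau).$$

Therefore $q^2_\tau(z,k_2)-q^1_\tau(z,k_1)=D'(\tau)\ge0$. ∎

**Proof of Proposition 4.3** i) Clearly $0\le\mathcal B_ka\le\gamma$. By Lemma 3.1 ii),

$$\gamma(z)-\mathcal B_ka(z)\le2c\,\frac{s_a(z)}{y'(z)}\,e^{-(z-k)},\qquad z\ge k. \tag{A.11}$$

The ratio $s_a/y'$ is nonincreasing, so $\mathcal B_ka\in\mathcal A$. Order preservation follows from Proposition 3.2 i).

We will use a continuity property. Suppose a sequence in $\mathcal A$ converges a.e. and is bounded below by a fixed element of $\mathcal A$. By dominated convergence, its limit is in $\mathcal A$ and its scales converge locally uniformly. By Lemma 3.1 iii), its images under $\mathcal B_k$ converge a.e. to the image of the limit.

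Next we construct lower bounds. For $M\ge4c$, choose $R\in[k,r)$ with $M\int_R^re^{-(z-k)}dz\le\log2$, and set

$$b_M(z)=\mathbb 1_{\{z\ge R\}}\big(\gamma(z)-Me^{-(z-k)}\big)^+.$$

Then $b_M\in\mathcal A$, and $s_{b_M}/y'\le2$ on $[R,r)$. So (A.11) gives $\mathcal B_kb_M\ge b_M$. The sequence $\mathcal B_k^n\gamma$ is therefore nonincreasing and bounded below by $b_M$. By continuity, its limit $a_k$ is a fixed point.

We record one more fact. If $\mathcal B_ka\le a$, then (4.1) and (4.2) give $q(a,k)\ge L_ay$. By Lemma 4.1 i),

$$\mathcal B_ka\le a\ \Longrightarrow\ C(a,k)\le y. \tag{A.12}$$

ii) Let $k\le k^0$ and $a^{(n)}=\mathcal B_k^n\gamma$. We show by induction that $a^{(n)}\ge a^0$. This holds for $n=0$. Suppose it holds for $n$. By (A.12), $C(a^{(n)},k)\le y=C(a^0,k^0)$. Proposition 3.2 ii) gives $q(a^{(n)},k)\le q(a^0,k^0)$, so

$$\gamma-2q(a^{(n)},k)/y'\ \ge\ \gamma-2q(a^0,k^0)/y'=a^0\ge0.$$

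This completes the induction. It also shows that the positive part in (4.2) is never active. In the limit $q(a_k,k)=L_{a_k}y$, so $(a_k,k)$ fits. Since $a_k\ge a^0$, its face value is at most $K^0$.

Conversely, if $k>k^0$ and $(a_k,k)$ fits, Proposition 4.2 gives $a_k\le a^0$, and hence $K(a_k,k)>K^0$. The same proposition gives $a_{k^0}=a^0$.

iii) Given $a\in\mathcal A$, (A.11) shows that $\mathcal B_ka\ge b_M$ for $M$ large. Then

$$\mathcal B_k^nb_M\le\mathcal B_k^{n+1}a\le\mathcal B_k^{n+1}\gamma.$$

The left side increases to a fixed point $b\le a_k$. By (A.12) and ii), $C(b,k)\le y=C(a_k,k)$. Proposition 3.2 i) gives the opposite inequality, and its equality case gives $q(b,k)=q(a_k,k)$. Thus $b=\mathcal B_kb=\mathcal B_ka_k=a_k$. Both bounds converge to $a_k$, and the scales converge by the continuity property. ∎

**Proof of Proposition 2.2** For $k\le k^0$, the pair $(a_k,k)$ fits. Put $V(k)=K(a_k,k)$. By Proposition 4.2, $s_{a_k}$ is nondecreasing in $k$ and bounded by $s_{a^0}$, which is integrable near $l$. So $V$ is strictly increasing, with $V(l+)=0$ and $V(k^0)=K^0$.

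To see that $V$ is continuous, let $k_n\to k$ monotonically in $(l,k^0]$. The sequence $a_{k_n}$ is monotone and bounded below by $a^0$, so it has a limit $a\in\mathcal A$. The pair $(a,k)$ fits by Lemma 3.1 iii), so $a=a_k$ by Proposition 4.2. Dominated convergence gives $V(k_n)\to V(k)$.

Thus $V$ takes every value in $(0,K^0]$. Lemma 4.1 ii) gives existence of $\sigma_K$, and Proposition 2.1 gives uniqueness. The implied asset value at $y(z)$ is $\int_l^zs_{a_k}$, which is nondecreasing in $k$. ∎

**Proof of Proposition 5.1**

*Step 1: continuity of the model.* The set $\Theta$ is compact by the Arzelà–Ascoli theorem. Let $\sigma_i\to\sigma$ in $\Theta$. The solutions of $x_i'=\sigma_i(x_i)$, $x_i(0)=K^0$, converge in $C^1_{\rm loc}(\mathbb R)$. By Lemma 3.1 iii), $g_i(x_i(z))\to g(x(z))$ for every $z$. The $g_i$ are convex and 1-Lipschitz, and $g$ is $C^1$ with $g'>0$. Hence $g_i$, $g_i'$, $g_i^{-1}$ and $\eta(\cdot\,;\sigma_i,K^0)$ converge locally uniformly.

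The map $\sigma\mapsto\eta(\cdot\,;\sigma,K^0)$ is therefore continuous for $d$. It is injective by Proposition 2.1, so its inverse is continuous by compactness. It remains to prove that $d(\eta(\cdot\,;\hat\sigma_T,K^0),\eta^0)\to0$ in probability.

*Step 2: continuity of finitely many iterations.* Let $\eta_i\to\eta$ in $W^{1,1}_{\rm loc}(0,\infty)$, all in $\mathcal S$ with $I=\mathbb R$, and let $k_i\to k$. Then $y_i\to y$ in $C^1_{\rm loc}$. By a change of variables, $\gamma_i=\eta_i'\circ y_i\to\gamma$ in $L^1_{\rm loc}$.

We claim that, for each $n$, the $n$th iterates converge in $L^1_{\rm loc}$ and their scales converge locally uniformly. This holds for $n=0$. If it holds for $n$, the functions $q$ converge pointwise and are locally uniformly bounded, by Lemma 3.1. So the next iterates converge in $L^1_{\rm loc}$. The bound (A.11) controls their right tails uniformly, so their scales converge too.

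Truncation to $[c_1,c_2]$ preserves convergence in $L^1_{\rm loc}$. After truncation, $s(z)/s(k)\le e^{c_1(z-k)}$ for $z\le k$, which controls the left tails. Hence $\sigma_n[\eta_i,k_i]\to\sigma_n[\eta,k]$ in $\Theta$. The same tail bound and Proposition 4.3 give $\sigma_n[\eta^0,k^0]\to\sigma^0$ as $n\to\infty$.

*Step 3: conclusion.* Fix $\varepsilon>0$. Since $\Pi_j\eta^0\to\eta^0$ in $W^{1,1}_{\rm loc}$, Steps 1 and 2 allow us to choose $n$, and then $j$, such that

$$d\big(\eta(\cdot\,;\sigma_n[\Pi_j\eta^0,k^0],K^0),\ \eta^0\big)<\varepsilon.$$

For this $j$, $\Pi_j\hat\eta_T$ depends continuously on finitely many values of $\hat\eta_T$. It therefore converges to $\Pi_j\eta^0$ in $W^{1,1}_{\rm loc}$, in probability. Take grid points $k_T\to k^0$. For large $T$, $\sigma_n[\Pi_j\hat\eta_T,k_T]$ is among the candidates, and it converges in probability to $\sigma_n[\Pi_j\eta^0,k^0]$.

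Since $d(\hat\eta_T,\eta^0)\to0$ in probability, the minimized criterion is below $2\varepsilon$ with probability tending to one. The triangle inequality then gives $d(\eta(\cdot\,;\hat\sigma_T,K^0),\eta^0)<3\varepsilon$ with probability tending to one. ∎
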